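\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\sU}{\mathscr U}
\newcommand{\vs}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
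\DeclareMathOperator{\CVaR}{CVaR}

\title{Risk premium and cost fluctuations in linear-quadratic\\ mean field control problems over long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear-quadratic mean field control, under the usual positivity and stabilizability conditions, the ergodic optimal control minimizes the expected cost on $[0,T]$ up to a bounded error. We ask how much more must be paid to control the fluctuations of the realized cost. The answer depends on the asymptotic variance $\vs^2$ of that cost and on the gain $\Delta$ available to a single agent who deviates from the ergodic optimum. Assume that $\vs>0$ and that the ergodic closed loop is stable in a moment of order greater than four. If $\Delta=0$, the premium for the mean--absolute deviation criterion is of order $\sqrt T$. If $\Delta>0$, it is only $\frac{\vs^2}{4\Delta}\log T+O(1)$, for every positive risk aversion, and the exponential turnpike estimate fails. For $\Delta>0$ we also solve two further cases. Under stability in a moment of order greater than eight, the best mean--standard deviation premium of a control independent of $T$ has order $T^{1/3}$, and we find the sharp constant. For a scalar state whose invariant law has tail index strictly between two and four, the logarithm is replaced by a power of $T$, and we find its exponent.
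\end{abstract}

\section{Introduction}

\subsection{Mean field control problem and its realized cost}

Fix a scalar Brownian motion $W$ with augmented natural filtration $\{\cF_t\}_{t\ge0}$, and an initial state $x\in\R^n$. Let $\sU[0,T]$ be the space of progressively measurable $\R^m$-valued processes with $\E\int_0^T|u|^2dt<\infty$, and let $\sU_{loc}$ consist of the processes on $[0,\infty)$ that belong to $\sU[0,T]$ for every $T$. A control $u$ drives the state equation
\begin{equation}\label{eq:state}
\begin{aligned}
dX={}&\{AX+\bar A\E X+Bu+\bar B\E u+b\}dt\\
&+\{CX+\bar C\E X+Du+\bar D\E u+\sigma\}dW,\qquad X(0)=x.
\end{aligned}
\end{equation}
The running cost is
\begin{align*}
f(x,\bar x,u,\bar u)={}&\ip{Qx}{x}+2\ip{Sx}{u}+\ip{Ru}{u}+2\ip qx+2\ip ru\\
&+\ip{\bar Q\bar x}{\bar x}+2\ip{\bar S\bar x}{\bar u}+\ip{\bar R\bar u}{\bar u}+2\ip{\bar q}{\bar x}+2\ip{\bar r}{\bar u}.
\end{align*}
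All coefficients are constant, and $Q,\bar Q,R,\bar R$ are symmetric. We distinguish the \emph{realized cost}, which is the random amount paid by one member of the population, from its expectation:
\[
\cJ_T(u)=\int_0^Tf(X,\E X,u,\E u)\,dt,\qquad J_T(u)=\E\cJ_T(u),\qquad V_T=\inf_{u\in\sU[0,T]}J_T(u).
\]

Bayraktar and Jian \cite{BJ} solved the associated ergodic problem under conditions (H1)--(H2), recalled in Section~\ref{s:decomp}. Denote its optimal pair by $(\bar X,\bar u)$ and its optimal average cost by $c_0$. They proved that the optimal pair $(X_T,u_T)$ for $V_T$ satisfies the turnpike estimate
\begin{equation}\label{eq:turnpike}
\E\big[|X_T(t)-\bar X(t)|^2+|u_T(t)-\bar u(t)|^2\big]\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),
\end{equation}
and that $J_T(\bar u)-V_T=O(1)$; see \cite[Theorem 4.2 and Lemma 4.4]{BJ}. Both $J_T(\bar u)$ and $V_T$ equal $c_0T+O(1)$. Thus one control serves all horizons, as far as expectations are concerned.

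\subsection{Risk-averse control problems}

The realized cost $\cJ_T(\bar u)$ typically fluctuates on the scale $\sqrt T$, which is much larger than the error just described. Can these fluctuations be removed, at what price, and does it then help to know the horizon? For a risk aversion $\gamma>0$, we consider two problems.

\medskip
{\bf Problem (R)$^T$.} Determine, for large $T$, the value
\[
V_T^\gamma=\inf_{u\in\sU[0,T]}\big\{J_T(u)+\gamma\,\E|\cJ_T(u)-J_T(u)|\big\}.
\]

{\bf Problem (R)$^\infty$.} Find a single control $u\in\sU_{loc}$ for which $J_T(u)+\gamma\sd(\cJ_T(u))-c_0T$ grows as slowly as possible, where $\sd$ denotes the standard deviation.

\medskip
We call the excess of such a criterion over $c_0T$ the \emph{risk premium}. Other risk measures in Problem (R)$^T$, including the standard deviation, are covered by Corollary~\ref{c:other}.

\subsection{Long-time behavior and fluctuations of the cost}

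Turnpike properties of stochastic linear-quadratic problems were obtained by Sun, Wang and Yong \cite{SWY}, and in the mean field case by Sun and Yong \cite{SY}. The link with ergodic control was developed in \cite{JJSY,BJ}, and later for models with common noise \cite{BJ2} and graphon interaction \cite{BCJ}. Nonlinear ergodic mean field control is studied in \cite{FR}. These works optimize expected costs.

For finite controlled Markov chains, the study of the realized cost goes back to Mandl \cite{M71,M73}, who derived its central limit theorem from a martingale decomposition. Mandl and Romera Ayll\'on \cite{MR} proved an asymptotic lower bound for its distribution. In that classical setting, the ergodic optimal control is the benchmark on the scale $\sqrt T$ as well. Risk-sensitive mean field control on a fixed horizon is treated in \cite{DTT,BDTY}, and related risk-aware and robust formulations in \cite{PC,DL}. We have not found the long-horizon asymptotics of Problems (R)$^T$ and (R)$^\infty$ in this literature.

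We use several existing ideas. Lemma~\ref{l:identity} is a mean field version of Mandl's decomposition. Our constant $\Delta$ is the ergodic form of the \emph{price of instability} of Carmona, Dayan{\i}kl{\i}, Delarue and Lauri\`ere \cite{CDDL}. Spreading a shock over the remaining time is the principle of consumption smoothing \cite{Yaari} and of tracking under a terminal constraint \cite{BSV}, and it also produces the logarithmic regret in multisecretary problems \cite{Bray}. The final optimization in Theorem~\ref{t:ergodic} resembles the one that gives the critical cube-root barrier for a branching random walk \cite{Jaffuel}.

\subsection{Main contributions and organization of this paper}

Two explicit constants govern the answer. The first is the asymptotic variance $\vs^2$ of $\cJ_T(\bar u)$. The second, $\Delta\ge0$, is the cost per unit time that one agent can save by deviating while the population stays at the ergodic optimum. It vanishes exactly when that optimum is a Nash equilibrium, and in particular when there are no mean field terms. Besides (H1)--(H2), we use a condition (H3)$_\kappa$, which says that the ergodic closed loop is stable in the moment of order $2\kappa$.

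Suppose first that $\kappa>2$ and $\vs>0$. Theorem~\ref{t:main} shows that $V_T^\gamma-c_0T$ has order $\sqrt T$ if $\Delta=0$, whereas
\[
V_T^\gamma=c_0T+\frac{\vs^2}{4\Delta}\log T+O(1)\qquad\text{if }\Delta>0.
\]
The coefficient does not depend on $\gamma$. When $\Delta>0$, every nearly optimal control makes the total realized cost deterministic up to an error bounded in $L^1$, and violates \eqref{eq:turnpike} (Corollary~\ref{c:turnpike}). The threshold $\kappa=2$ cannot be lowered. If $n=1$, $\Delta>0$ and the invariant law has tail index $2\kappa_*\in(2,4)$, then the premium is $T^{2-\kappa_*+o(1)}$ (Theorem~\ref{t:heavy}).

For $\kappa>4$ and $\Delta,\vs>0$, Theorem~\ref{t:ergodic} solves Problem (R)$^\infty$:
\[
\min_{u\in\sU_{loc}}\ \limsup_{T\to\infty}\frac{J_T(u)+\gamma\sd(\cJ_T(u))-c_0T}{T^{1/3}}=\frac34\Big(\frac{3\gamma^2\vs^4}{\Delta}\Big)^{1/3}.
\]
So $\bar u$ can be improved without knowing $T$, but no single control comes within a bounded amount of the optimum for all horizons.

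The mechanism is the following. When $\Delta>0$, a perturbation of the control with zero mean changes an agent's own cost to first order, and the population's cost only to second order. Lucky agents can therefore take over part of the effort of unlucky ones at little expense.

Section~\ref{s:decomp} decomposes the realized cost. Section~\ref{s:tools} constructs the controls used for the upper bounds and the test processes used for the lower bounds. Sections~\ref{s:finite} and~\ref{s:ergodic} treat Problems (R)$^T$ and (R)$^\infty$, respectively. Section~\ref{s:examples} evaluates the constants in two examples.

\section{Pathwise decomposition of the cost}\label{s:decomp}

We write $\wh A=A+\bar A$, and similarly for the other coefficients. Also, $|y|_P^2=\ip{Py}{y}$, and $\|\cdot\|_l$ is the norm of $L^l(\Omega)$. The positive constants $K,c,\lambda$ may change from line to line. They do not depend on $t$ or $T$, nor on the control unless we say so. Throughout, $T\ge2$.

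\subsection{The ergodic optimal pair and moment estimates}

The following hypotheses are in force in the whole paper.

\medskip
{\bf(H1)} \textit{The matrices $R$, $\wh R$, $Q-S^\top R^{-1}S$ and $\wh Q-\wh S^\top\wh R^{-1}\wh S$ are positive definite.}

\medskip
{\bf(H2)} \textit{The pair $(\wh A,\wh B)$ is stabilizable, and there is a matrix $\Theta$ such that every solution of $dX=(A+B\Theta)Xdt+(C+D\Theta)XdW$ with deterministic initial value satisfies $\E\int_0^\infty|X|^2dt<\infty$.}

\medskip
By \cite[Lemma 3.2]{BJ}, the algebraic Riccati system of the ergodic problem has a solution $(P,\Pi,p,c_0)$ with $P,\Pi$ positive definite, and with feedback coefficients $(\Theta^*,\bar\Theta^*,\theta^*)$. We record that system in completed-square form. For $z=(z_1,z_2)\in\R^n\times\R^m$, put
\begin{gather*}
\eta(z)=\wh Cz_1+\wh Dz_2+\sigma,\qquad L(z)=f(z_1,z_1,z_2,z_2)+|\eta(z)|_P^2,\qquad v(z_1)=|z_1|_\Pi^2+2\ip p{z_1},\\
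\cR=R+D^\top PD,\qquad\wh\cR=\wh R+\wh D^\top P\wh D.
\end{gather*}
Then, for all $y,u,z$,
\begin{gather}
|y|_Q^2+2\ip{Sy}{u}+|u|_R^2+2\ip{Py}{Ay+Bu}+|Cy+Du|_P^2=|u-\Theta^*y|_\cR^2,\label{eq:R1}\\
L(z)+\ip{\nabla v(z_1)}{\wh Az_1+\wh Bz_2+b}=c_0+|z_2-\bar\Theta^*z_1-\theta^*|_{\wh\cR}^2.\label{eq:R2}
\end{gather}
Set $\wt A=A+B\Theta^*$ and $\wt C=C+D\Theta^*$, and let $d\Phi=\wt A\Phi\,dt+\wt C\Phi\,dW$ with $\Phi(0)=I_n$. For $\kappa\ge1$, consider the condition

\medskip
{\bf(H3)$_\kappa$} \textit{There are $K,\lambda>0$ such that $\E|\Phi(t)|^{2\kappa}\le Ke^{-\lambda t}$ for all $t\ge0$.}

\medskip
The same lemma of \cite{BJ} states that the feedbacks are stabilizing. Thus $\wh A+\wh B\bar\Theta^*$ and $\wt A$ are Hurwitz, and (H3)$_1$ always holds. If $C=D=0$, then (H3)$_\kappa$ holds for every $\kappa$.

For any control $u$, define
\[
Y=X-\E X,\quad z=(\E X,\E u),\quad a=u-\E u-\Theta^*Y,\quad \wh a=\E u-\bar\Theta^*\E X-\theta^*.
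\]
Equation \eqref{eq:state} becomes
\begin{equation}\label{eq:split}
\begin{gathered}
dY=(\wt AY+Ba)dt+\Sigma\,dW,\qquad \Sigma=\wt CY+Da+\eta(z),\qquad Y(0)=0,\\
\tfrac d{dt}\E X=(\wh A+\wh B\bar\Theta^*)\E X+\wh B(\theta^*+\wh a)+b.
\end{gathered}
\end{equation}
Conversely, every square integrable pair $(a,\wh a)$, with $a$ progressively measurable and centered and $\wh a$ deterministic, defines a control through \eqref{eq:split}. The ergodic control $\bar u$ corresponds to $(0,0)$, and we put a bar on all processes associated with it. The function $\bar z(t)$ converges exponentially fast to a point $z^*$ with $\wh Az_1^*+\wh Bz_2^*+b=0$. By \eqref{eq:R2}, $L(z^*)=c_0$. We write $\eta^*=\eta(z^*)$.

\begin{lemma}\label{l:moment}
Let {\rm(H3)$_\kappa$} hold and let $2\le l\le2\kappa$. If $dU=(\wt AU+\mathfrak b)dt+(\wt CU+\mathfrak s)dW$ and $U(0)$ is independent of $W$, then
\[
\E|U(t)|^l\le Ke^{-\lambda t}\E|U(0)|^l+K\int_0^te^{-\lambda(t-s)}\E\big[|\mathfrak b(s)|^l+|\mathfrak s(s)|^l\big]ds.
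\]
\end{lemma}

\begin{proof}
Choose $t_0$ with $\E|\Phi(t_0)|^l\le2^{-l}$. For $t\le t_0$ the claim is the standard estimate for linear SDEs. For $t>t_0$, split $U$ on $[t-t_0,t]$ into the unforced solution starting from $U(t-t_0)$ and the forced solution starting from zero. Independence of the increments of $W$ gives
\[
\E|U(t)|^l\le\tfrac12\E|U(t-t_0)|^l+K\int_{t-t_0}^t\E\big[|\mathfrak b|^l+|\mathfrak s|^l\big]ds.
\]
Iterating proves the lemma.
\end{proof}

It follows that, for large $t$, the transition map of $dY=\wt AYdt+(\wt CY+\eta^*)dW$ is a strict contraction in the Wasserstein distance $\mathcal W_{2\kappa}$. This equation therefore has a unique invariant law $\nu$ with a finite second moment, and $\nu$ has a finite moment of order $2\kappa$ under (H3)$_\kappa$. Applying Lemma~\ref{l:moment} to the difference between $\bar Y$ and a stationary solution, on an enlarged probability space, we obtain
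\begin{equation}\label{eq:W}
\|\bar Y(t)\|_{2\kappa}\le K,\qquad \mathcal W_{2\kappa}\big(\mathrm{Law}(\bar Y(t)),\nu\big)\le Ke^{-\lambda t}.
\end{equation}

\subsection{The decomposition and the constants $\Delta$ and $\vs^2$}

Introduce the affine maps
\[
g_1(z)=Qz_1+S^\top z_2+q+C^\top P\eta(z),\qquad g_2(z)=Sz_1+Rz_2+r+D^\top P\eta(z),
\]
and $g=g_1+(\Theta^*)^\top g_2$. Let $\pi^*=-(\wt A^\top)^{-1}g(z^*)$ and $h^*=B^\top\pi^*+g_2(z^*)$. Our two constants are
\begin{equation}\label{eq:constants}
\Delta=\ip{\cR^{-1}h^*}{h^*},\qquad \vs^2=4\int_{\R^n}\ip{Py+\pi^*}{\wt Cy+\eta^*}^2\,\nu(dy).
\end{equation}
The second is finite under (H3)$_2$. For $u\in\sU[0,T]$, extend $z$ by $\bar z$ after time $T$ and define
\begin{gather*}
\pi(t)=\int_t^\infty e^{\wt A^\top(s-t)}g(z(s))\,ds,\qquad h=B^\top\pi+g_2(z),\\
w=|Y|_P^2+2\ip\pi Y,\qquad \zeta=2\ip{PY+\pi}{\Sigma}.
\end{gather*}
Note that $\pi(T)=\bar\pi(T)$, that $(\bar\pi(t),\bar h(t))\to(\pi^*,h^*)$ exponentially fast, and that $|\bar\zeta|\le K(1+|\bar Y|^2)$.

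\begin{lemma}\label{l:identity}
For every $u\in\sU[0,T]$ and $t\le T$,
\begin{equation}\label{eq:path}
\cJ_t(u)+w(t)=\int_0^tL(z)\,ds+\int_0^t\big(|a|_\cR^2+2\ip ha\big)ds+\int_0^t\zeta\,dW.
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
J_T(u)=c_0T+v(x)-v(\E X(T))-\E|Y(T)|_P^2+\E\int_0^T\big(|a|_\cR^2+|\wh a|_{\wh\cR}^2\big)dt.
\end{equation}
\end{lemma}

\begin{proof}
Put $Z=u-\E u=\Theta^*Y+a$. Expanding around the means gives
\begin{align*}
f(X,\E X,u,\E u)+|\Sigma|_P^2={}&L(z)+|Y|_Q^2+2\ip{SY}{Z}+|Z|_R^2+|CY+DZ|_P^2\\
&+2\ip{g(z)}{Y}+2\ip{g_2(z)}{a}.
\end{align*}
Since $\dot\pi+\wt A^\top\pi+g(z)=0$, It\^o's formula yields
\[
dw=\big\{2\ip{PY}{AY+BZ}+|\Sigma|_P^2-2\ip{g(z)}{Y}+2\ip{B^\top\pi}{a}\big\}dt+\zeta\,dW.
\]
These two identities and \eqref{eq:R1} give \eqref{eq:path}. We have $\sup_{t\le T}|Y(t)|\in L^2$ and $\E\int_0^T|\Sigma|^2dt<\infty$, so $(\int_0^T\zeta^2dt)^{1/2}$ is integrable and the stochastic integral is a martingale. Taking expectations and using $\E a=0$, $\E Y=0$ and \eqref{eq:R2}, we obtain \eqref{eq:mean}.
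\end{proof}

Under (H3)$_2$, estimate \eqref{eq:W} and then \eqref{eq:path} imply
\begin{equation}\label{eq:var}
|\E\bar\zeta(t)^2-\vs^2|\le Ke^{-\lambda t},\qquad \sd(\cJ_T(\bar u))=\vs\sqrt T+O(1).
\end{equation}

\begin{remark}
To interpret $\Delta$, replace $(\E X,\E u)$ by $z^*$ in \eqref{eq:state} and in $f$. Let one agent have state $z_1^*+Y$ and control $z_2^*+\Theta^*Y+a$, where $a$ no longer has to be centered. The computation leading to \eqref{eq:path} applies with $(z,\pi,h)=(z^*,\pi^*,h^*)$. Among controls with $\E|Y(T)|^2=o(T)$, this agent's least long-run average cost is therefore
\[
c_0+\min_{a\in\R^m}\big(|a|_\cR^2+2\ip{h^*}{a}\big)=c_0-\Delta.
\]
Hence $\Delta=0$ if and only if the stationary optimal pair is a Nash equilibrium of the corresponding ergodic mean field game. Without mean field terms, the agent's problem is the original one, and $\Delta=0$.
\end{remark}

\subsection{Comparison of two controls}

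For $u,u'\in\sU[0,T]$, with primes marking the processes associated with $u'$, put
\[
\rho^{u,u'}=|Y-Y'|+|a-a'|+|z-z'|+|\pi-\pi'|,\qquad \cN(u,u')^2=\E\int_0^T\big(|a-a'|^2+|\wh a-\wh a'|^2\big)dt.
\]

\begin{lemma}\label{l:compare}
Suppose that $\wh a'=0$ and $|a'|\le|\cR^{-1}h^*|$, and write $\cN=\cN(u,u')$. Then
\begin{gather}
\E\int_0^T(\rho^{u,u'})^2dt+\E|X(T)-X'(T)|^2\le K\cN^2,\qquad \int_0^T|h-h^*|^2dt\le K(1+\cN^2),\label{eq:stab}\\
J_T(u)-c_0T\ge\E\int_0^T\big(2\ip{\cR a'}{a}-|a'|_\cR^2\big)dt+c\cN^2-K.\label{eq:coercive}
\end{gather}
\end{lemma}

\begin{proof}
We have $z'=\bar z$ and $\pi'=\bar\pi$. By \eqref{eq:split} and Young's convolution inequality, the $L^2(0,T)$ norms of $z-\bar z$ and $\pi-\bar\pi$, as well as $|\E X(T)-\E X'(T)|$, are at most $K\cN$. Lemma~\ref{l:moment} with $l=2$, applied to $Y-Y'$, now gives \eqref{eq:stab}.

Next, expand the right side of \eqref{eq:mean} around $u'$. The terms that are quadratic in $u-u'$ form the right side of \eqref{eq:mean} for the homogeneous problem, in which $x,b,\sigma,q,\bar q,r,\bar r$ vanish. Their sum is thus the homogeneous cost of $u-u'$. By (H1), this is at least a positive multiple of $\E\int_0^T(|X-X'|^2+|u-u'|^2)dt$, and hence of $\cN^2$. The remaining integral terms are those displayed in \eqref{eq:coercive}. Since $\E|X'(T)|^2\le K$, the remaining boundary terms are at least $-K-K\cN$. Young's inequality completes the proof.
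\end{proof}

Take $u'=\bar u$. By \eqref{eq:stab} and the definitions of $a$ and $\wh a$, the quantity $\cN(u,\bar u)^2$ is comparable to
\[
\mathcal D_T(u)=\E\int_0^T\big(|X-\bar X|^2+|u-\bar u|^2\big)dt.
\]
Since $v$ is bounded below, \eqref{eq:mean} and \eqref{eq:coercive} give
\begin{equation}\label{eq:distance}
c\,\mathcal D_T(u)-K\le J_T(u)-c_0T\le K\mathcal D_T(u)+K.
\end{equation}

\section{Risk-sharing controls and test processes}\label{s:tools}

\subsection{Risk-sharing controls}

The next lemma allows us to subtract a prescribed random amount $\beta_k-\E\beta_k$ from the cost during the period $[k,k+1)$. The expected cost rises by about $\E\beta_k^2/(4\Delta)$ at most.

\begin{lemma}\label{l:share}
Let $\Delta>0$, and let {\rm(H3)$_\kappa$} hold with $\kappa>1$. Let $\psi_k:\R^k\to[-\Delta/4,\Delta/4]$, $k\ge1$, be Borel functions. There are a control $u\in\sU_{loc}$ and martingale differences $(\chi_k,\cF_k)_{k\ge1}$ with $\|\chi_k\|_\kappa\le K$ for which the following holds. Put
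\[
\beta_0=0,\qquad\beta_k=\psi_k(\chi_1,\dots,\chi_k),\qquad H_N=\sum_{k=1}^N\chi_k-\sum_{k=0}^{N-1}\beta_k.
\]
Then, for every $T$ and $N=\lfloor T\rfloor$,
\begin{gather}
\big\|\cJ_T(u)-J_T(u)-(H_N-\E H_N)\big\|_\kappa\le K,\label{eq:share1}\\
J_T(u)\le c_0T+K+\sum_{k<N}\Big(\frac{\E\beta_k^2}{4\Delta}+K\E|\beta_k|^3\Big).\label{eq:share2}
\end{gather}
If $\kappa\ge2$ and $d_k=\sum_{j\le k}e^{-\lambda(k-j)}\E\beta_j^2$, then for $t\in[k,k+1)$,
\begin{equation}\label{eq:share3}
\E\big[|X(t)-\bar X(t)|^4+|u(t)-\bar u(t)|^4\big]\le Kd_k,\qquad|\E\chi_{k+1}^2-\vs^2|\le K\big(e^{-\lambda k}+d_k^{1/4}\big).
\end{equation}
The constants do not depend on $(\psi_k)$.
\end{lemma}

\begin{proof}
Take $\wh a=0$, so that $(z,\pi,h)=(\bar z,\bar\pi,\bar h)$. We define $a$ and $\chi_k=\int_{k-1}^k\zeta\,dW$ recursively. Suppose that $a$ is known on $[0,k)$, so that $\beta_k$ is known. By the intermediate value theorem, there is a number $\Gamma_k\in[3/4,5/4]$ such that
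\[
\alpha_k=\sqrt{\Gamma_k-\beta_k/\Delta}-1
\]
has mean zero. Set $a=\alpha_k\cR^{-1}h^*$ on $[k,k+1)$.

We have $|\alpha_k|\le1$. Since $\alpha_k$ is a centered $1$-Lipschitz function of $\beta_k/\Delta$, we also have $\|\alpha_k\|_l\le2\|\beta_k\|_l/\Delta$ for $l\ge1$. The relation $\alpha_k^2+2\alpha_k=\Gamma_k-1-\beta_k/\Delta$ gives
\begin{equation}\label{eq:drift}
|a|_\cR^2+2\ip{h^*}{a}=\Delta\E\alpha_k^2-(\beta_k-\E\beta_k)\qquad\text{on }[k,k+1).
\end{equation}
Multiplying the same relation by $\alpha_k$ and taking expectations gives
\[
\E\alpha_k^3+2\E\alpha_k^2=-\frac{\E[\alpha_k\beta_k]}\Delta\le\E\alpha_k^2+\frac{\E\beta_k^2}{4\Delta^2}.
\]
Hence $\E|a|_\cR^2=\Delta\E\alpha_k^2\le\E\beta_k^2/(4\Delta)+K\E|\beta_k|^3$, and \eqref{eq:share2} follows from \eqref{eq:mean}.

Because $a$ is bounded, Lemma~\ref{l:moment} gives $\|Y(t)\|_{2\kappa}\le K$. The usual maximal estimate on unit intervals improves this to $\|\sup_{k\le t\le k+1}|Y(t)|\|_{2\kappa}\le K$. As $|\zeta|\le K(1+|Y|^2)$, the Burkholder--Davis--Gundy inequality yields $\|\chi_k\|_\kappa\le K$. By \eqref{eq:path} and \eqref{eq:drift}, $\cJ_T(u)-H_N$ is a deterministic number plus
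\[
-w(T)+\int_N^T\zeta\,dW+\int_N^T\big(|a|_\cR^2+2\ip{h^*}{a}\big)dt+2\int_0^T\ip{\bar h-h^*}{a}dt.
\]
This expression is bounded in $L^\kappa$, which proves \eqref{eq:share1}.

Finally, let $\kappa\ge2$. Lemma~\ref{l:moment} with $l=4$ gives $\E[|Y-\bar Y|^4+|a|^4]\le Kd_k$ on $[k,k+1)$. Consequently $\|\zeta-\bar\zeta\|_2\le Kd_k^{1/4}$ there. The It\^o isometry and \eqref{eq:var} give \eqref{eq:share3}.
\end{proof}

We shall use the following consequence of Burkholder's inequality and the bound $\|\chi_j\|_\kappa\le K$. For deterministic weights $\omega_j$,
\begin{equation}\label{eq:Burk}
\Big\|\max_{i\le k}\Big|\sum_{j\le i}\omega_j\chi_j\Big|\Big\|_\kappa\le K\Big(\sum_{j\le k}|\omega_j|^{\kappa\wedge2}\Big)^{1/(\kappa\wedge2)}.
\end{equation}

\subsection{Test processes}

To obtain lower bounds for all controls, we correlate the realized cost with a bounded process built from $\bar u$ alone. Fix $\delta\in(0,1]$ and bounded deterministic Borel functions $\omega\ge0$, $\eps\ge0$ and $\Lambda\ge1$ on $[0,T]$. Let
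\begin{equation}\label{eq:xi}
d\xi=-\eps\xi\,dt+\phi\,dW,\qquad\xi(0)=0,\qquad\phi=\omega\,\bar\zeta\,\one_{\{1+|\bar Y|^2\le\Lambda\}}\one_{\{t<\tau\}},
\end{equation}
where $\tau$ is the first time at which $|\xi|=\delta$, and $\tau=\infty$ if there is none. Then
\begin{equation}\label{eq:xibounds}
|\xi|\le\delta,\qquad\E\xi(t)=0,\qquad|\phi|\le K\omega\Lambda,\qquad\Pb(\tau\le t)\le\delta^{-2}\,\E\int_0^t\phi^2ds.
\end{equation}
Write $\vs(t)^2=\E[\bar\zeta(t)^2\one_{\{1+|\bar Y(t)|^2\le\Lambda(t),\ t<\tau\}}]$. Then $\E[\phi\bar\zeta]=\omega\vs(t)^2$ and $\E\phi^2=\omega^2\vs(t)^2$. If (H3)$_\kappa$ holds with $\kappa>2$, then \eqref{eq:var} and the inequalities of H\"older and Markov give
\begin{equation}\label{eq:vst}
\|\phi(t)\|_\kappa\le K\omega(t),\qquad|\vs(t)^2-\vs^2|\le Ke^{-\lambda t}+K\big(\Lambda(t)^{-1}+\Pb(\tau\le t)\big)^{1-2/\kappa}.
\end{equation}
The constants in this subsection do not depend on $\delta,\omega,\eps,\Lambda$.

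\begin{lemma}\label{l:test}
Let $u\in\sU[0,T]$, $G(t)=\cJ_t(u)+w(t)$ and $\rho=\rho^{u,\bar u}$. Then
\begin{align*}
&\E[\xi(T)G(T)]+\int_0^T\eps\,\E[\xi G]\,dt\\
&\qquad\ge\E\int_0^T\Big\{\xi\big(|a|_\cR^2+2\ip ha\big)+\phi\bar\zeta-K\Lambda^{1/2}|\phi|\rho-K\omega\Lambda\rho^2\Big\}dt.
\end{align*}
\end{lemma}

\begin{proof}
Apply the product rule to $\xi G$, using \eqref{eq:path}. The processes $\xi,\phi$ are bounded, and $\sup_{t\le T}|G(t)|$ and $(\int_0^T\zeta^2dt)^{1/2}$ are integrable. The stochastic integrals therefore have mean zero. Also, $\E[\xi L(z)]=0$. Hence the left side equals
\[
\E\int_0^T\big\{\xi(|a|_\cR^2+2\ip ha)+\phi\zeta\big\}dt.
\]
Each of the two factors in $\zeta$ differs from the corresponding factor in $\bar\zeta$ by at most $K\rho$. Thus $|\zeta-\bar\zeta|\le K(1+|\bar Y|)\rho+K\rho^2$. The claim follows from \eqref{eq:xibounds} and the fact that $1+|\bar Y|\le2\Lambda^{1/2}$ wherever $\phi\ne0$.
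\end{proof}

\section{Finite-horizon risk premium and turnpike property}\label{s:finite}

\subsection{Lower and upper bounds}

Our lower bound uses only (H1)--(H2).

\begin{lemma}\label{l:lower}
There are constants $\delta_0\in(0,1]$ and $c,K>0$ with the following property. If $\delta\le\delta_0$, $\eps=0$ and $\omega\Lambda\le\delta$ in \eqref{eq:xi}, then every $u\in\sU[0,T]$ satisfies
\begin{align*}
&J_T(u)+\delta\,\E|\cJ_T(u)-J_T(u)|-c_0T\\
&\qquad\ge\int_0^T\big\{\omega\vs(t)^2-\Delta\E\xi^2-K\cE\big\}dt+c\int_0^T|z-\bar z|^2dt-K,
\end{align*}
where
\[
\cE=\Lambda\|\phi\|_2^2+\sqrt{\Delta\Lambda}\,\|\phi\|_2\|\xi\|_2+\Delta\omega\Lambda\|\xi\|_2^2+\Delta\E|\xi|^3.
\]
\end{lemma}

\begin{proof}
Let $u'$ be the control with $a'=-\xi\cR^{-1}h^*$ and $\wh a'=0$, and put $\cN=\cN(u,u')$. With $c$ fixed as in \eqref{eq:coercive},
\begin{equation}\label{eq:low1}
J_T(u)-c_0T\ge-\E\int_0^T\big(2\xi\ip{h^*}{a}+\Delta\xi^2\big)dt+c\cN^2-K.
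\end{equation}
By \eqref{eq:stab}, $\E|w(T)|\le K(1+\cN^2)$. Since $\xi(T)$ is centered and bounded by $\delta$,
\begin{equation}\label{eq:low2}
\delta\,\E|\cJ_T(u)-J_T(u)|\ge\E[\xi(T)\cJ_T(u)]\ge\E[\xi(T)G(T)]-K\delta(1+\cN^2).
\end{equation}
Add \eqref{eq:low1} and \eqref{eq:low2}, and apply Lemma~\ref{l:test}. The terms $2\xi\ip{h^*}{a}$ cancel, and four error terms remain.

To bound them, note that $|a'|^2\le K\Delta\xi^2$ and that $\E\xi(t)^2$ is nondecreasing. Lemma~\ref{l:moment} then gives $\|\rho^{u',\bar u}(t)\|_2^2\le K\Delta\E\xi(t)^2$. We also have
\[
\rho\le\rho^{u,u'}+\rho^{u',\bar u},\qquad|\E[\xi a]|\le\delta\|a-a'\|_2+K\sqrt\Delta\,\E\xi^2,\qquad(\E\xi^2)^2\le\E|\xi|^3.
\]
Since $h$ is deterministic, \eqref{eq:stab} and Young's inequality yield
\begin{align*}
\E\int_0^T|\xi|\,|a|_\cR^2dt&\le K\delta\cN^2+K\int_0^T\cE\,dt,\\
2\Big|\E\int_0^T\xi\ip{h-h^*}{a}dt\Big|&\le K+\Big(K\delta+\frac c4\Big)\cN^2+K\int_0^T\cE\,dt,\\
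K\,\E\int_0^T\Lambda^{1/2}|\phi|\rho\,dt&\le\frac c4\cN^2+K\int_0^T\cE\,dt,\\
K\,\E\int_0^T\omega\Lambda\rho^2dt&\le K\delta\cN^2+K\int_0^T\cE\,dt.
\end{align*}
None of the constants depends on $\delta$. For $\delta_0$ small enough, the total coefficient of $\cN^2$ is thus at least $c/4$. Finally, $\int_0^T|z-\bar z|^2dt\le K\cN^2$ by \eqref{eq:stab}.
\end{proof}

For the upper bound, each cost shock is repaid in equal installments over the remaining periods.

\begin{lemma}\label{l:upper}
Let $\Delta>0$, and let {\rm(H3)$_\kappa$} hold with $\kappa>1$. For each $T$ there is $u\in\sU[0,T]$ with the following properties.

{\rm(i)} If $\kappa>2$, then $J_T(u)\le c_0T+\frac{\vs^2}{4\Delta}\log T+K$, and $\Pb(|\cJ_T(u)-J_T(u)|>y)\le Ky^{-\kappa/2}$ for all $y>0$.

{\rm(ii)} If $\kappa<2$, then $J_T(u)\le c_0T+KT^{2-\kappa}$ and $\E|\cJ_T(u)-J_T(u)|\le KT^{2-\kappa}$.
\end{lemma}

\begin{proof}
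Let $N=\lfloor T\rfloor$ and
\[
M_k=\sum_{j=1}^k\frac{\chi_j}{N-j},\qquad 0\le k<N.
\]
Let $k_*$ be the first $k<N$ with $|M_k|>\Delta/4$, and $k_*=N$ if there is none. Apply Lemma~\ref{l:share} with $\beta_k=M_k$ for $k<k_*$, and $\beta_k=0$ otherwise. Changing the order of summation gives
\begin{equation}\label{eq:H}
H_N=\sum_{j=k_*}^N\chi_j+(N-k_*)M_{k_*-1}.
\end{equation}
Put $\vartheta=\min\{\kappa/2,\kappa-1\}$. By \eqref{eq:Burk},
\begin{equation}\label{eq:M}
\E\max_{j\le k}|M_j|^\kappa\le K(N-k)^{-\vartheta}.
\end{equation}
For $y\ge1$, it follows from \eqref{eq:H}, \eqref{eq:M} and \eqref{eq:Burk} that
\begin{equation}\label{eq:tail}
\Pb\Big(|H_N|>\big(1+\tfrac\Delta4\big)y\Big)\le\Pb(N-k_*\ge y)+\Pb\Big(\max_{(N-y)^+<k\le N}\Big|\sum_{j=k}^N\chi_j\Big|>y\Big)\le Ky^{-\vartheta}.
\end{equation}

(i) Here $\vartheta=\kappa/2>1$, so $\E|H_N|\le K$. The tail bound follows from \eqref{eq:tail} and \eqref{eq:share1}. By \eqref{eq:M} and the boundedness of $\beta_k$, for $k<N$,
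\[
\E\beta_k^2+d_k\le K(N-k)^{-1},\qquad\E|\beta_k|^3\le K(N-k)^{-(\kappa\wedge3)/2}.
\]
The cubic terms in \eqref{eq:share2} therefore have a bounded sum. By \eqref{eq:share3},
\[
\sum_{k<N}\E\beta_k^2\le\sum_{k<N}\E M_k^2=\sum_{j=1}^{N-1}\frac{\E\chi_j^2}{N-j}\le\sum_{j=1}^{N-1}\frac{\vs^2+Ke^{-\lambda j}+K(N-j)^{-1/4}}{N-j}\le\vs^2\log T+K.
\]
This proves the bound on $J_T(u)$.

(ii) Now $\E\beta_k^2+\E|\beta_k|^3\le K(N-k)^{1-\kappa}$, and \eqref{eq:share2} gives the first bound. For $y\ge N$, the inequality $|H_N|\le|\sum_{j\le N}\chi_j|+N\Delta/4$ shows that the left side of \eqref{eq:tail} is at most $KNy^{-\kappa}$. Integrating this estimate over $y\ge N$, and \eqref{eq:tail} over $1\le y\le N$, gives $\E|H_N|\le KN^{2-\kappa}$. We conclude by \eqref{eq:share1}.
\end{proof}

\subsection{The risk premium}

We can now solve Problem (R)$^T$ when $\kappa>2$.

\begin{theorem}\label{t:main}
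Assume {\rm(H1)--(H2)} and {\rm(H3)$_\kappa$} for some $\kappa>2$. Let $\gamma>0$.

{\rm(i)} If $\Delta>0$, then
\begin{equation}\label{eq:main}
V_T^\gamma=c_0T+\frac{\vs^2}{4\Delta}\log T+O(1).
\end{equation}
Moreover, for each $T$ there is a control $u$, not depending on $\gamma$, such that
\[
\Pb\Big(\Big|\cJ_T(u)-c_0T-\frac{\vs^2}{4\Delta}\log T\Big|>y\Big)\le Ky^{-\kappa/2},\qquad y>0.
\]

{\rm(ii)} If $\Delta=0$ and $\vs>0$, then $c\sqrt T\le V_T^\gamma-c_0T\le K\sqrt T$ for all large $T$.
\end{theorem}

\begin{proof}
Fix $\delta=\min\{\gamma,\delta_0\}$ and $\eps=0$. From here on, constants may depend on $\gamma$.

(i) The upper bound follows from Lemma~\ref{l:upper}(i). For the lower bound, take
\[
s=T-t+s_0,\qquad\omega=\frac1{2\Delta s},\qquad\Lambda=s^{1/4},
\]
where $s_0\ge1$ is fixed so large that $\omega\Lambda\le\delta$. By \eqref{eq:xibounds}, \eqref{eq:vst} and the Burkholder--Davis--Gundy inequality,
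\[
\|\phi\|_\kappa\le Ks^{-1},\qquad\|\xi\|_\kappa\le Ks^{-1/2},\qquad\Pb(\tau\le t)\le Ks^{-1}.
\]
As $|\xi|\le1$, we get $\cE\le K(s^{-11/8}+s^{-(\kappa\wedge3)/2})$, so that $\int_0^T\cE\,dt\le K$. Next,
\[
\Delta\int_0^T\E\xi^2dt=\Delta\int_0^T(T-t)\,\omega^2\vs(t)^2dt\le\frac12\int_0^T\omega\vs(t)^2dt.
\]
By \eqref{eq:vst}, $|\vs(t)^2-\vs^2|\le K(e^{-\lambda t}+s^{-(1-2/\kappa)/4})$. Hence $\frac12\int_0^T\omega\vs(t)^2dt=\frac{\vs^2}{4\Delta}\log T+O(1)$. Lemma~\ref{l:lower} now gives, for every $u\in\sU[0,T]$,
\begin{equation}\label{eq:sharp}
J_T(u)+\gamma\,\E|\cJ_T(u)-J_T(u)|\ge c_0T+\frac{\vs^2}{4\Delta}\log T+c\int_0^T|z-\bar z|^2dt-K.
\end{equation}
This proves \eqref{eq:main}. For the control of Lemma~\ref{l:upper}(i), the absolute deviation is bounded, so \eqref{eq:sharp} shows that $J_T(u)=c_0T+\frac{\vs^2}{4\Delta}\log T+O(1)$. The tail estimate follows from that lemma.

(ii) The upper bound is given by $\bar u$ and \eqref{eq:var}. For the lower bound, take $\omega=\mu T^{-1/2}$ and $\Lambda=T^{1/4}$, where $\mu\in(0,\delta]$. Then $\Pb(\tau\le T)\le K\mu^2$. By \eqref{eq:vst}, we can fix $\mu$ so small that $\int_0^T\vs(t)^2dt\ge\vs^2T/2$ for large $T$. Since $\Delta=0$, we have $\int_0^T\cE\,dt\le KT^{1/4}$. Lemma~\ref{l:lower} gives $V_T^\gamma-c_0T\ge\frac12\mu\vs^2\sqrt T-KT^{1/4}$.
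\end{proof}

The same expansion holds for other common risk measures. For $\alpha\in(0,1)$, the conditional value at risk of an integrable random variable $U$ is
\[
\CVaR_\alpha(U)=\sup\big\{\E[ZU]:0\le Z\le(1-\alpha)^{-1},\ \E Z=1\big\}.
\]

\begin{corollary}\label{c:other}
Under the assumptions of Theorem~\ref{t:main}{\rm(i)}, $\inf_u\CVaR_\alpha(\cJ_T(u))$ has the expansion \eqref{eq:main}. If $\kappa>4$, so do the infima of $J_T(u)+\gamma\sd(\cJ_T(u))$ and $J_T(u)+\gamma\sd(\cJ_T(u))^2$ over $\sU[0,T]$.
\end{corollary}

\begin{proof}
We have
\[
\tfrac\alpha2\,\E|U-\E U|\le\CVaR_\alpha(U)-\E U\le(1-\alpha)^{-1}\E|U-\E U|.
\]
For the first inequality, take $Z=1+\frac\alpha2(Z_0-\E Z_0)$ with $Z_0=\operatorname{sign}(U-\E U)$. This proves the first assertion. The other lower bounds follow from $\E|U-\E U|\le\sd(U)\le1+\sd(U)^2$. When $\kappa>4$, the control in Theorem~\ref{t:main}(i) has bounded cost variance, which gives the upper bounds.
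\end{proof}

\begin{corollary}\label{c:turnpike}
Under the assumptions of Theorem~\ref{t:main}{\rm(i)}, suppose that $\vs>0$. Let $u^T\in\sU[0,T]$ attain $V_T^\gamma$ up to an error bounded in $T$, and let $z^T$ be its pair of means. Then, for large $T$,
\[
\E|\cJ_T(u^T)-J_T(u^T)|+\int_0^T|z^T-\bar z|^2dt\le K,\qquad c\log T\le\mathcal D_T(u^T)\le K\log T,
\]
with constants that also depend on that error bound. In particular, these controls do not satisfy \eqref{eq:turnpike} with constants independent of $T$.
\end{corollary}

\begin{proof}
Comparing \eqref{eq:main} with \eqref{eq:sharp} for $\gamma/2$ gives the first estimate. It follows that $J_T(u^T)-c_0T=\frac{\vs^2}{4\Delta}\log T+O(1)$, and \eqref{eq:distance} gives the second. Estimate \eqref{eq:turnpike} would make $\mathcal D_T(u^T)$ bounded.
\end{proof}

\subsection{Heavy-tailed invariant laws}

Hypotheses (H1)--(H2) allow the fourth moment of $\nu$ to be infinite. Let $n=1$ and $\wt C\ne0$, and put
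\[
\kappa_*=\frac12-\frac{\wt A}{\wt C^2}.
\]
Since $\E\Phi(t)^{2\kappa}=\exp\{2\kappa(\kappa-\kappa_*)\wt C^2t\}$, condition (H3)$_\kappa$ holds exactly when $\kappa<\kappa_*$. In particular, $\kappa_*>1$. If $\eta^*\ne0$, the substitution $U=1+\wt CY/\eta^*$ turns the equation defining $\nu$ into $dU=\wt A(U-1)dt+\wt CU\,dW$. Its invariant law is the inverse gamma law with density proportional to
\begin{equation}\label{eq:density}
y^{-2\kappa_*-1}e^{-(2\kappa_*-1)/y},\qquad y>0.
\end{equation}

\begin{theorem}\label{t:heavy}
Assume {\rm(H1)--(H2)}, and let $n=1$, $\wt C\ne0$, $\eta^*\ne0$, $\Delta>0$ and $\kappa_*<2$. For every $\gamma>0$ and $\kappa\in(1,\kappa_*)$, and all large $T$,
\[
cT^{2-\kappa_*}\le V_T^\gamma-c_0T\le KT^{2-\kappa}.
\]
Consequently, $V_T^\gamma-c_0T=T^{2-\kappa_*+o(1)}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{l:upper}(ii). In Lemma~\ref{l:lower}, take $\delta=\min\{\gamma,\delta_0\}$, $\omega=\mu/T$ and $\Lambda=T$, where $\mu\in(0,\delta]$. Then
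\[
\int_0^T\omega\vs(t)^2dt=\frac T\mu\,\E\xi(T)^2,\qquad\int_0^T\big(\Delta\E\xi^2+\cE\big)dt\le KT\,\E\xi(T)^2,
\]
with $K$ independent of $\mu$. Fixing $\mu$ small enough, we obtain
\begin{equation}\label{eq:heavy}
V_T^\gamma-c_0T\ge T\,\E\xi(T)^2-K.
\end{equation}

We next show that stopping at $\tau$ loses only a constant factor. Let $\phi_0=\omega\bar\zeta\one_{\{1+|\bar Y|^2\le T\}}$, so that $\phi_0^2\le KT^{-1}(1+|\bar Y|^2)$. Put
\[
\tau'=T\wedge\inf\{t\ge\tau:1+|\bar Y(t)|^2\le T\}.
\]
By \eqref{eq:R1} and (H1), the drift of $|\bar Y|_P^2$ is at most $K-c|\bar Y|^2$. On $\{\tau'<T\}$ we therefore have
\[
\E\Big[\int_{\tau'}^T|\bar Y|^2dt\Bigm|\cF_{\tau'}\Big]\le K\big(|\bar Y(\tau')|^2+T\big)\le KT.
\]
Since $\phi_0$ vanishes between $\tau\wedge T$ and $\tau'$, \eqref{eq:xibounds} gives
\[
\E\int_0^T\phi_0^2dt\le\E\xi(T)^2+K\,\Pb(\tau<T)\le K\,\E\xi(T)^2.
\]

Finally, $|\bar\zeta|\ge c|\bar Y|^2-K$ because $P\wt C\ne0$. For large $T$ and $t\ge T/2$, \eqref{eq:W} with $\kappa=1$ and \eqref{eq:density} imply
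\[
\Pb\big(\tfrac14\sqrt T\le|\bar Y(t)|\le\tfrac12\sqrt T\big)\ge\nu\big(\tfrac14\sqrt T+1\le|y|\le\tfrac12\sqrt T-1\big)-Ke^{-\lambda T}\ge cT^{-\kappa_*}.
\]
On the event on the left, $|\phi_0(t)|\ge c$. Hence $\E\xi(T)^2\ge cT^{1-\kappa_*}$, and \eqref{eq:heavy} completes the proof.
\end{proof}

\section{Horizon-independent controls}\label{s:ergodic}

In Problem (R)$^\infty$, the fluctuations must be small at all large times. We first determine the least expected cost compatible with fluctuations of order $T^{1/3}$.

\begin{lemma}\label{l:erglower}
Let $\Delta,\vs>0$, and let {\rm(H3)$_\kappa$} hold with $\kappa>2$. If $u\in\sU_{loc}$ and $\ell\in(0,\infty)$ satisfy $\limsup_{T\to\infty}T^{-1/3}\sd(\cJ_T(u))\le\ell$, then
\[
\liminf_{T\to\infty}\frac{J_T(u)-c_0T}{T^{1/3}}\ge\frac{3\vs^4}{16\Delta\ell^2}.
\]
\end{lemma}

\begin{proof}
Denote the lower limit by $\varphi$. It is nonnegative by \eqref{eq:distance}, and we may assume it is finite and attained along $T_i\to\infty$. Constants in this proof may depend on $u$ and $\ell$, but not on $\delta$.

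By \eqref{eq:distance}, $\mathcal D_{T_i}(u)\le KT_i^{1/3}$. Thus there is $T\in[T_i-T_i^{1/6},T_i]$ with $\E|X(T)|^2\le KT^{1/6}$. We work along these times $T$. By (H1), the expected running cost is bounded below, so $J_T(u)\le J_{T_i}(u)+KT^{1/6}$. From \eqref{eq:mean} and \eqref{eq:stab}, with $\rho=\rho^{u,\bar u}$, we obtain
\begin{equation}\label{eq:apriori}
\E\int_0^T|a|_\cR^2dt\le(\varphi+o(1))T^{1/3},\qquad\E\int_0^T\big(\rho^2+|h-h^*|^2\big)dt\le KT^{1/3}.
\end{equation}

Fix $\delta\in(0,1]$, and use \eqref{eq:xi} with
\[
\mu=\frac{\vs^2}{2\ell^2},\qquad\eps(t)=\mu t^{-2/3}\one_{\{t\ge\sqrt T\}},\qquad\omega=\frac\eps{2\Delta},\qquad\Lambda=T^{1/6}.
\]
Let $I=\int_0^T\eps\,dt=(3\mu+o(1))T^{1/3}$. We have $\E\int_0^T\phi^2dt\le KT^{-1/6}$, so $\Pb(\tau\le T)\to0$. By \eqref{eq:vst}, $\vs(t)\to\vs$ uniformly on $[\sqrt T,T]$. On that interval,
\[
\frac d{dt}\E\xi^2=-2\eps\,\E\xi^2+\frac{\eps^2\vs(t)^2}{4\Delta^2},\qquad\xi(\sqrt T)=0,\qquad\dot\eps=o(\eps^2).
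\]
Comparison with constant multiples of $\eps$ gives, uniformly on $[\sqrt T,T]$,
\begin{equation}\label{eq:OU}
\E\xi(t)^2\le\Big(\frac{\vs^2}{8\Delta^2}+o(1)\Big)\eps(t),\qquad\E[\xi(t)\cJ_t(u)]\le\|\xi(t)\|_2\sd(\cJ_t(u))\le\frac{\vs^2}{4\Delta}+o(1).
\end{equation}
Since $|w|\le K(1+|\bar Y|^2+\rho^2)$ and $\E|w(T)|\le KT^{1/6}$, the left side in Lemma~\ref{l:test} is at most
\[
\frac{\vs^2}{4\Delta}I+(K\delta+o(1))T^{1/3}.
\]

We now estimate the right side. By \eqref{eq:apriori}, the terms $\xi|a|_\cR^2$ and $2\xi\ip{h-h^*}{a}$ contribute at least $-K\delta T^{1/3}$. The two terms containing $\rho$ are $O(T^{1/6})$, because $\E\int_0^T\Lambda\phi^2dt\le K$ and $\omega\Lambda\le KT^{-1/6}$. Also, $2\xi\ip{h^*}{a}\ge-|a|_\cR^2-\Delta\xi^2$. By \eqref{eq:apriori} and \eqref{eq:OU}, the right side is therefore at least
\[
\frac{\vs^2}{2\Delta}I-\frac{\vs^2}{8\Delta}I-(\varphi+K\delta+o(1))T^{1/3}.
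\]
Comparing the two sides yields $\varphi\ge3\mu\vs^2/(8\Delta)-K\delta$. Letting $\delta\to0$ proves the lemma.
\end{proof}

This bound is attained by repaying, in period $k$, a fraction of order $k^{-2/3}$ of the accumulated excess cost.

\begin{lemma}\label{l:ergupper}
Let $\Delta,\vs>0$, and let {\rm(H3)$_\kappa$} hold with $\kappa>4$. For each $\ell>0$ there is $u\in\sU_{loc}$ such that, as $T\to\infty$,
\[
\frac{\sd(\cJ_T(u))}{T^{1/3}}\to\ell,\qquad\frac{J_T(u)-c_0T}{T^{1/3}}\to\frac{3\vs^4}{16\Delta\ell^2},\qquad\|X(T)-\bar X(T)\|_4+\|u(T)-\bar u(T)\|_4\to0.
\]
\end{lemma}

\begin{proof}
Put $\mu=\vs^2/(2\ell^2)$ and $\eps_k=\min\{1,\mu k^{-2/3}\}$ for $k\ge1$. Constants below may depend on $\ell$. Apply Lemma~\ref{l:share} with
\[
F_1=\chi_1,\qquad F_{k+1}=(1-\eps_k)F_k+\chi_{k+1},\qquad\beta_k=\eps_kF_k\one_{\{|\eps_kF_k|\le\Delta/4\}}.
\]
We use an elementary fact twice. If $y_{k+1}=(1-\eps_k)^2y_k+b_k$ and $b_k\to b_\infty$, then $\eps_ky_k\to b_\infty/2$. Indeed, $\sum\eps_k=\infty$ and
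\[
\eps_{k+1}y_{k+1}=\big(1-2\eps_k+o(\eps_k)\big)\eps_ky_k+\eps_k\big(b_\infty+o(1)\big).
\]
With $b_k=1$, this fact and \eqref{eq:Burk} give $\|\eps_kF_k\|_\kappa\le Kk^{-1/3}$. Hence $d_k\to0$. By \eqref{eq:share3}, the last assertion of the lemma holds and $\E\chi_k^2\to\vs^2$. With $b_k=\E\chi_{k+1}^2$, the same fact gives
\[
\E F_k^2\sim\frac{\vs^2}{2\eps_k}\sim\ell^2k^{2/3}.
\]

Now $H_N=F_N+\sum_{1\le k<N}(\eps_kF_k-\beta_k)$, and
\[
\|\eps_kF_k-\beta_k\|_2\le K\|\eps_kF_k\|_\kappa^{\kappa/2}\le Kk^{-\kappa/6}.
\]
Because $\kappa>4$, the sum is $o(N^{1/3})$ in $L^2$. The first assertion follows from \eqref{eq:share1}. Finally, $\E|\beta_k|^3\le K/k$ and $\E\beta_k^2\le(\vs^2/2+o(1))\eps_k$. Thus \eqref{eq:share2} gives
\[
J_T(u)-c_0T\le\Big(\frac{3\mu\vs^2}{8\Delta}+o(1)\Big)T^{1/3}.
\]
Lemma~\ref{l:erglower} supplies the reverse inequality.
\end{proof}

\begin{theorem}\label{t:ergodic}
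Assume {\rm(H1)--(H2)} and {\rm(H3)$_\kappa$} for some $\kappa>4$, and let $\Delta,\vs>0$. For every $\gamma>0$,
\[
\min_{u\in\sU_{loc}}\ \limsup_{T\to\infty}\frac{J_T(u)+\gamma\sd(\cJ_T(u))-c_0T}{T^{1/3}}=\frac34\Big(\frac{3\gamma^2\vs^4}{\Delta}\Big)^{1/3}.
\]
The minimum is attained by a control with long-run average cost $c_0$ whose state and control have the same limiting joint law as $(\bar X,\bar u)$.
\end{theorem}

\begin{proof}
Given $u$, let $\ell=\limsup_{T\to\infty}T^{-1/3}\sd(\cJ_T(u))$. The upper limit in the theorem is infinite if $\ell=\infty$, by \eqref{eq:distance}. It is also infinite if $\ell=0$, by Lemma~\ref{l:erglower} applied with arbitrarily small positive bounds. Otherwise, that lemma shows that it is at least
\[
\frac{3\vs^4}{16\Delta\ell^2}+\gamma\ell.
\]
This expression is smallest at $\ell^3=3\vs^4/(8\Delta\gamma)$, where it takes the stated value. The control of Lemma~\ref{l:ergupper} for this $\ell$ attains it and has the remaining properties.
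\end{proof}

\section{Numerical examples}\label{s:examples}

The numbers below are evaluations of \eqref{eq:constants}; no simulation is involved. Consider first the scalar data of \cite[Section 5]{BJ}:
\begin{gather*}
(A,\bar A,B,\bar B,C,\bar C,D,\bar D,b,\sigma)=(0.4,\,0.2,\,1,\,0.2,\,0.25,\,0.1,\,0.1,\,0.05,\,0.4,\,0.3),\\
(Q,\bar Q,S,\bar S,R,\bar R,q,\bar q,r,\bar r)=(1,\,0.6,\,0.1,\,0.05,\,1,\,0.3,\,-0.5,\,0.1,\,0.1,\,0.05).
\end{gather*}
There $P\approx1.3463$, $\Theta^*\approx-1.4603$ and $c_0\approx0.1038$. We find
\[
z^*\approx(0.1150,-0.3908),\qquad\eta^*\approx0.2816,\qquad\pi^*\approx0.0219,\qquad h^*\approx-0.2195,\qquad\kappa_*>98.
\]
The first four moments of $\nu$ follow from \eqref{eq:density}, and they give $\vs^2\approx0.0235$. Also, $\Delta\approx0.0476$. By \eqref{eq:var}, Theorem~\ref{t:ergodic} and Corollary~\ref{c:other}, the mean--standard deviation premium has the following leading terms.
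\begin{center}
\begin{tabular}{ll}
\hline
Control & Risk premium\\
\hline
Ergodic optimal control $\bar u$ & $0.153\,\gamma\,T^{1/2}$\\
Best control independent of $T$ & $0.245\,\gamma^{2/3}\,T^{1/3}$\\
Best control for the given $T$ & $0.124\,\log T$\\
\hline
\end{tabular}
\end{center}

For a heavy-tailed example, take $A=-1/2$, $B=C=R=\sigma=1$, $Q=9/16$ and $\bar Q=23/16$, with all other coefficients equal to zero. Then (H1)--(H2) hold, and
\[
P=\tfrac34,\qquad\wt A=-\tfrac54,\qquad\wt C=1,\qquad z^*=\big(-\tfrac14,-\tfrac18\big),\qquad\eta^*=\tfrac34,\qquad h^*=\tfrac{23}{80}.
\]
Hence $\Delta>0$ and $\kappa_*=7/4$, and Theorem~\ref{t:heavy} gives $V_T^\gamma-c_0T=T^{1/4+o(1)}$.

\end{document}
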